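# Nearly tight bounds for incremental mirror descent with random sweeping in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the $\mathcal O(N^{-1/2})$ guarantee of Boţ and Böhm for incremental mirror descent with random sweeping can be improved by changing the order and the stepsizes. The objective is a sum of $m$ convex functions with a common subgradient bound. In each sweep every component is selected with probability $p\ge 1/m$, independently or through a subset of fixed size. Stepsizes are predetermined and constant within a sweep. In the worst case over dimensions and mirror maps, the normalized error of the best outer iterate after $N$ sweeps is at least of order
$$N^{-1/2}\big((mp)^{-1/2}+\min\{p/\Lambda,1/N\}\big),\qquad \Lambda=\min\{N,1+2\log m\},$$
for all stepsizes and all orders that do not depend on future selections. If $\max\{N^3,mp^3\}\ge\log m$, shuffled sweeps with cubically decaying stepsizes attain this bound with $1$ in place of $\Lambda$. For full sweeps the optimal rate is thus exactly $N^{-3/2}+(mN)^{-1/2}$. For $(\log m)^{1/3}\le N\ll m^{1/3}$, sweeping with $p=m^{-1/3}$ has a smaller worst-case error than the same number of full sweeps in any order.

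**Keywords.** nonsmooth convex minimization; incremental mirror descent; random sweeping; random reshuffling; lower bounds

**AMS subject classification.** 90C25, 90C60, 90C06

## 1 Introduction

This paper concerns problems of the form
$$\min_{x\in C} f(x):=\sum_{i=1}^m f_i(x) \tag{1}$$
with many nonsmooth convex components. The method of Boţ and Böhm [2] runs through the components in sweeps. For each component it decides at random whether to take a mirror descent step, written in the dual averaging form of [9]. For an arbitrary strongly convex function $H$ inducing the mirror map, they bound the expected error of the best iterate after $N$ sweeps by $\mathcal O(N^{-1/2})$. Their constant grows as the selection probabilities decrease, which they interpret as the price of saving subgradient evaluations [2, Remark 4.8]. They close by suggesting other stepsizes and random subsets of fixed size.

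We determine, up to a logarithm, what can be gained from predetermined stepsizes and such subsets when the order within each sweep is also free. Let all selection probabilities equal $p\in[1/m,1]$ and put
$$\Lambda:=\min\{N,1+2\log m\},\qquad 
\underline\kappa:=\frac1{\sqrt{mp}}+\min\Big\{\frac p\Lambda,\frac1N\Big\},\qquad 
\kappa:=\frac1{\sqrt{mp}}+\min\Big\{p,\frac1N\Big\}.$$
We measure errors in units of $mL\sqrt{D/\sigma}$. Here $L$ bounds the subgradients, $\sigma$ is the modulus of strong convexity of $H$ in the Euclidean norm, and $D$ bounds the initial Bregman-type distance to a solution.

Our main result is a lower bound of order $\underline\kappa/\sqrt N$, in sufficiently high dimension, for the outer iterates and their convex combinations. It holds for all predetermined stepsizes that are constant within a sweep, even if each sweep is ordered with full knowledge of the objective. We complement it with an upper bound of order $\kappa/\sqrt N$, valid when $\max\{N^3,mp^3\}\ge\log m$. For $p=1$ the bounds match and contain a term $N^{-3/2}$ that does not decrease with $m$. Skipping components can reduce this term, so the worst-case error is not monotone in $p$.

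Incremental subgradient and mirror descent methods were analyzed in [7] and [1]. For the Euclidean projected subgradient method with reshuffled full sweeps, Koren, Livni, Mansour and Sherman [5] proved the upper bound $m^{-1/4}N^{-1/2}$. They also proved the lower bound $m^{-1/4}N^{-3/4}$ for constant stepsizes and suffix averages. Liu and Zhou [6] extended the upper bound, up to logarithms, to the last iterate; see [4] for a recent survey. These upper bounds vanish as $m\to\infty$, so the term $N^{-3/2}$ is caused by the mirror map. For a fixed cyclic order, a lower bound of order $1/N$ follows from Eichner et al. [3], but it does not apply when the order may be chosen freely. Qiu, Mei and Zhang [10] study reshuffled mirror descent under relative smoothness and a conditioning assumption on $H$, neither of which is assumed here.

Our lower bound uses two ideas from [5]: coordinates that are penalized only by components already visited, and the recording of the history in the iterate. We combine them with a mechanism specific to mirror maps, which moves the dual iterate without moving the primal one. Our upper bound uses the comparison of suffix averages of Shamir and Zhang [11]. Its stepsizes are a variant of the linearly decaying ones of Zamani and Glineur [12].

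Section 2 fixes the setting. Sections 3 and 4 contain the lower and the upper bound, and Section 5 discusses the choice of $p$.

## 2 The setting and the sweeping algorithm

We use the Euclidean norm and write $H^*$ for the conjugate of $H$. Unit vectors are denoted by $e_v$, and $[m]:=\{1,\dots,m\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

**Problem 2.1.** *Consider (1) with $m\ge2$ proper convex functions $f_i:\mathbb R^n\to\overline{\mathbb R}$. The function $H$ is proper, lower semicontinuous and $\sigma$-strongly convex, with $C=\overline{\operatorname{dom}H}$ and $\operatorname{im}\nabla H^*\subseteq\operatorname{int}\bigcap_i\operatorname{dom}f_i$. All subgradients of the $f_i$ at points of $\operatorname{im}\nabla H^*$ have norm at most $L$. An initial vector $y_0$ is given, and some optimal solution $x^*$ satisfies $d(x^*,y_0)\le D$, where*
$$d(u,y):=H(u)+H^*(y)-\langle y,u\rangle .$$

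In the notation of [2], $d(u,y)=d_H(u,\nabla H^*(y),y)$.

Put $b:=mp\ge1$. Let $I_0,I_1,\dots$ be independent random subsets of $[m]$, drawn by one of two procedures. In *independent selection* each index is included independently with probability $p$. In *fixed-size selection* $b$ is an integer and $I_k$ is a uniformly random set of size $b$.

**Algorithm 2.2.** *Given positive stepsizes $t_0,\dots,t_{N-1}$, set $x_0=\nabla H^*(y_0)$ and perform for $k=0,\dots,N-1$ the sweep*
$$\left[\begin{array}{l}
z=y_k\\
\text{for each } i\in I_k,\text{ in some order:}\quad z\leftarrow z-\dfrac{t_k}{p}\,f_i'\big(\nabla H^*(z)\big)\\
y_{k+1}=z,\quad x_{k+1}=\nabla H^*(y_{k+1}).
\end{array}\right.$$

With independent selection and increasing order, this is [2, Algorithm 3.2] for $p_i=p$. An *ordering rule* may use the problem, the sets $I_0,\dots,I_k$ and independent randomness to order sweep $k$. A *subgradient rule* chooses $f_i'$ as a function of $i$, $k$ and the lists of indices processed so far. We abbreviate
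$$F:=f/m,\qquad \eta_k:=t_k/p,\qquad \tau_k:=b\eta_k=mt_k .$$

**Example 2.3.** Let $H=\frac12\|\cdot\|^2$ on the unit simplex $\Delta$ and $H=+\infty$ elsewhere. Then $\nabla H^*$ is the projection $P_\Delta$, as in [2, Example 2.4]. We have $(P_\Delta y)_v=(y_v-\vartheta)_+$ for some $\vartheta\ge\max_w y_w-1$. Therefore
$$y_v\le y_w-1\ \text{ for some } w\quad\Longrightarrow\quad (P_\Delta y)_v=0. \tag{2}$$

The parameters can be normalized. Given a problem with parameters $(L_0,D_0,1)$, put $\lambda=\sqrt{D/(\sigma D_0)}$ and replace $H,f_i,y_0,t_k$ by
$$\sigma\lambda^2H(\cdot/\lambda),\qquad (L\lambda/L_0)f_i(\cdot/\lambda),\qquad \sigma\lambda y_0,\qquad \sigma\lambda L_0t_k/L .$$
This invertible change gives parameters $(L,D,\sigma)$ and preserves errors measured in units of $mL\sqrt{D/\sigma}$.

**Lemma 2.4.** *Let $L=\sigma=1$, $x=\nabla H^*(y)$, $g\in\partial f_i(x)$ and $\eta>0$. Then*
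$$d(u,y)=H(u)-H(x)-\langle y,u-x\rangle\ge\tfrac12\|u-x\|^2, \tag{3}$$
$$d(u,y-\eta g)\le d(u,y)+\eta\big(f_i(u)-f_i(x)\big)+\eta^2/2. \tag{4}$$
*Moreover, $f_i$ is $1$-Lipschitz on $X:=\operatorname{conv}(\operatorname{im}\nabla H^*)$.*

*Proof.* Relation (3) follows from $y\in\partial H(x)$ and strong convexity. Since $\nabla H^*$ is $1$-Lipschitz, $H^*(y-\eta g)\le H^*(y)-\eta\langle g,x\rangle+\eta^2/2$. Together with the subgradient inequality this gives (4). Finally, $f_i$ is $1$-Lipschitz on $\operatorname{im}\nabla H^*$. This set contains $\operatorname{ri}\operatorname{dom}H$, so it is dense in $X$, and $f_i$ is continuous on $X$. □

## 3 A lower bound for all orders and stepsizes

**Theorem 3.1.** *Fix $m\ge2$, $N\ge1$, $p\in[1/m,1]$, one of the two selection procedures, $L,D,\sigma>0$ and positive stepsizes. There are an instance of Problem 2.1, in some dimension, and a subgradient rule such that, for every ordering rule,*
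$$\min_{x\in\operatorname{conv}\{x_0,\dots,x_N\}}f(x)-f(x^*)\ \ge\ \frac{\underline\kappa}{400}\,mL\sqrt{\frac{D}{\sigma N}}$$
*with probability at least $1/2$, and surely if $p=1$. In this instance $C$ is a scaled simplex or the whole space, and $H=\frac\sigma2\|\cdot\|^2$ on $C$.*

The construction rests on (2). While the iterate is held on other vertices of the simplex, we raise the dual coordinate of a vertex that is penalized only by components already used in the current sweep. No component can push this vertex down before the sweep ends.

*Proof.* Since the stepsizes are arbitrary, rescaling allows us to take $\sigma=1$ and any values of $L$ and $D$ that do not depend on the stepsizes. Put
$$\gamma:=\min\Big\{\frac p{8\Lambda},\frac1{32N}\Big\},\qquad\text{so that}\qquad \underline\kappa\le33\max\{b^{-1/2},\gamma\}.$$

If $\gamma^2b<1$, the classical example of [8] suffices. Let $n=\lfloor2bN\rfloor+1$, $C=\mathbb R^n$ and $y_0=0$. Let every $f_i$ be the maximum of $0$ and the functions $1+\langle e_v,x\rangle$, $1\le v\le n$, and return the gradient of a maximal piece. Each step changes at most one coordinate. By Markov's inequality, fewer than $n$ steps occur with probability at least $1/2$, and this is certain if $p=1$. In that event $F\ge1$ on the convex hull of the iterates. On the other hand, $F$ vanishes at $x^*=-(1,\dots,1)$. The claim follows with $L=1$ and $D=n/2\le 3bN/2$.

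From now on let $\gamma^2b\ge1$. Put $R:=8N$ and $s:=\lceil\gamma m\rceil$. Since $\gamma m\ge\gamma b\ge1/\gamma\ge32$, we have
$$s+1\le2\gamma m\le\frac b{4\Lambda},\qquad Ns\le\frac m{16},\qquad\gamma R\le\frac14. \tag{5}$$
Call sweep $k$ *short* if $\tau_k\le4R$, *long* if $\eta_k\ge R/\gamma$, and *medium* otherwise. No sweep is both short and long.

*Step 1: levels and slopes.* For $0\le k,l<N$, let $K_{kl}=\tau_k/(\tau_k+\dots+\tau_l)$ if $k\le l$ and sweep $k$ is medium. Let $K_{kl}=0$ otherwise.

Every column sum of $K$ is at most $\Lambda$. The bound $N$ is clear. For the other bound, let $k_1<\dots<k_r\le l$ be the medium sweeps up to $l$, and put $A_j=\tau_{k_j}+\tau_{k_{j+1}}+\dots+\tau_{k_r}$. Medium sweeps satisfy $4R<\tau_k<bR/\gamma$, so
$$\sum_kK_{kl}\le1+\sum_{j<r}\frac{A_j-A_{j+1}}{A_j}\le1+\log\frac{A_1}{A_r}\le1+\log\frac{Nb}{4\gamma}\le1+2\log m .$$
The last inequality uses $N/(4\gamma)\le\gamma^{-2}\le b$.

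Hence the vector $\delta:=4\sum_{j\ge0}\big(K/(2\Lambda)\big)^j\mathbf 1$ is well defined and satisfies
$$\delta_k=4+\frac{(K\delta)_k}{2\Lambda}\ge4,\qquad\sum_k\delta_k\le R. \tag{6}$$
Put $h_k:=\sum_{l\ge k}\delta_l$, so that $R\ge h_0>\dots>h_N=0$. For medium $k$ put
$$\gamma_k:=\min\Big\{\gamma,\ \frac{2(K\delta)_k}{\tau_k}\Big\}=\min\Big\{\gamma,\ 2\sum_{l\ge k}\frac{\delta_l}{\tau_k+\dots+\tau_l}\Big\}.$$

*Step 2: the functions.* We use Example 2.3. The coordinates, which we call vertices, and their prices $\phi_i(v)$ for component $i$ are as follows.

| Vertex $v$ | Range | Price $\phi_i(v)$ |
|---|---|---|
| $*$ | one vertex | $0$ |
| trap $S$ | $S\subseteq[m]$ of size $s$ | $1$ if $i\in S$, otherwise $0$ |
| net $(k,U)$ | $k$ medium, $U\subseteq[m]$ | $\gamma_k$ if $i\notin U$, otherwise $0$ |
| relay $(k,j)$ | $k$ long, $j\in[m]$ | $\gamma$ |

Define
$$f_i(x):=\max\{\langle g,x\rangle:\ g\le\phi_i\text{ coordinatewise},\ \|g\|\le2\}.$$
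These functions are convex, nonnegative and $2$-Lipschitz, and they vanish at $x^*=e_*$. On $\Delta$ we have $f_i\le\langle\phi_i,\cdot\rangle$. Thus, for $x\in\Delta$,
$$g\le\phi_i,\quad \|g\|\le2,\quad g=\phi_i\text{ on }\operatorname{supp}x\quad\Longrightarrow\quad f_i(x)=\langle\phi_i,x\rangle,\quad g\in\partial f_i(x). \tag{7}$$

*Step 3: the subgradient rule.* The *height* of a vertex is its coordinate in the current dual vector. The rule maintains a set of *active* vertices, one of which is called the *leader*. Let $U_k$ be the union of the traps that are active at the start of sweep $k$.

Initially only the trap $\{1,\dots,s\}$ is active. It is the leader and has height $h_0+1$. If there is a medium sweep and $k'$ is the first one, the net $(k',U_0)$ has height $h_{k'}$. All other heights are zero. This defines $y_0$. By (2), $x_0$ is the unit vector of the leader, and (3) gives $d(x^*,y_0)=h_0+1\le9N$.

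When component $i$ is queried, the rule returns $g_v=\phi_i(v)$ for active $v$ and $g_v=0$ for inactive $v$, except during a lift. To *lift* an inactive vertex from height $0$ to height $h\in[0,R]$ in sweep $k$, it sets $g_v=-h/(n_k\eta_k)\in[-1,0]$ during $n_k:=\lceil R/\eta_k\rceil$ consecutive steps. Lifts and activations are scheduled as follows.

- In a short sweep there are none.
- At the start of a medium sweep $k$, the net $(k,U_k)$ becomes active. Let $S$ consist of the first $s$ indices outside $U_k$ processed in this sweep. During the $n_k$ steps after the last of them, the trap $S$ is lifted to $h_{k+1}+1$. If there is a next medium sweep $k'$, the net $(k',U_k\cup S)$ is simultaneously lifted to $h_{k'}$. Then $S$ becomes active and is made the leader.
- In a long sweep we have $n_k=1$. In its $j$th step the relay $(k,j)$ is lifted to $h_{k+1}+1$. After this step it becomes active and is made the leader, and the relay $(k,j-1)$ is deactivated if $j\ge2$.

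Active traps are pairwise disjoint, each sweep contributes at most one active net or relay at a time, and at most two vertices are lifted at once. Therefore $g\le\phi_i$ and $\|g\|^2\le1+N\gamma^2+2\le4$. By (2) and (7), $g$ is a subgradient whenever every inactive vertex lies at least $1$ below some active vertex. If the prescription ever cannot be completed or fails to give a subgradient, the rule returns arbitrary subgradients from then on.

*Step 4: the rule works in regular sweeps.* Let $v_k$ be the leader at the start of sweep $k$. Call the sweep *regular* if
$$|I_k\setminus U_k|\ge b/2\qquad\text{and}\qquad\sum_{i\in I_k}\phi_i(v_k)\le4\gamma b .$$
We show by induction that, if sweeps $0,\dots,k-1$ are regular, the prescription works in them and leaves the following state.

1. The leader has height at least $h_k+1$.
2. All inactive vertices have height at most $0$, except that the net $(k',U_k)$ of the first medium sweep $k'\ge k$, if there is one, has height $h_{k'}$.

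This holds for $k=0$. Assume it holds for $k$ and that sweep $k$ is regular.

In a short sweep the leader descends by at most $4\gamma\tau_k\le16\gamma R\le\delta_k$. It thus stays at height at least $h_{k+1}+1$, while inactive vertices have height at most $h_{k+1}$.

In a long sweep the current leader always has height at least $h_{k+1}+1$. A relay descends by $\gamma\eta_k\ge R$ in the step before it is deactivated, so its height is then nonpositive. Hence inactive vertices again have height at most $h_{k+1}$ at every query.

In a medium sweep $n_k\le b/4+1$. By (5) we get $s+n_k\le b/2$, so the lifts are completed within the sweep. Until their completion the net $(k,U_k)$ descends from $h_k$ by at most
$$\gamma_k\eta_k(s+n_k)\le\gamma_k\eta_k(s+1)+\gamma R\le\frac{\gamma_k\tau_k}{4\Lambda}+\frac14\le\frac{(K\delta)_k}{2\Lambda}+\frac14\le\delta_k-3,$$
by (5) and (6). Its height is therefore at least $h_{k+1}+3$, while inactive vertices have height at most $h_{k+1}+1$. After the lifts, inactive vertices have height at most $h_{k+1}$. The new leader $S$ keeps its height $h_{k+1}+1$ until the sweep ends, because no index of $S$ occurs again in this sweep. This completes the induction.

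*Step 5: all sweeps are likely to be regular.* Condition on a regular past. It determines $U_k$ and $v_k$ and is independent of $I_k$. Under both selection procedures the events $\{i\in I_k\}$ have nonpositive pairwise covariances. So a sum over $I_k$ of weights in $[0,1]$ has variance at most its mean.

By (5), $|U_k|\le m/16$. The two quantities in the definition of regularity thus have means in $[15b/16,b]$ and $[0,2\gamma b]$. By Chebyshev's inequality, sweep $k$ is irregular with probability at most $6/b+1/(2\gamma b)\le\gamma$. Hence all sweeps are regular with probability at least $1-N\gamma\ge31/32$. For $p=1$ they are always regular.

*Step 6: the error.* Assume that all sweeps are regular. Consider a net $(l,U_l)$ with $l<k$ and $\gamma_l<\gamma$. Since $U_l\subseteq U_j$ for $j\ge l$, during sweeps $l,\dots,k-1$ it descends by at least
$$\tfrac12\gamma_l(\tau_l+\dots+\tau_{k-1})\ge\delta_l+\dots+\delta_{k-1}.$$
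Its height in $y_k$ is therefore at most $h_k$. By (2) and Step 4 it is not in the support of $x_k$.

Consequently $x_k$ is supported on active traps, active relays, and active nets with $\gamma_l=\gamma$. Each of these has mean price $\frac1m\sum_i\phi_i(v)\ge\gamma/2$. A vertex that is active between two sweeps is never deactivated. We can thus apply (7) to any convex combination $x$ of $x_0,\dots,x_N$, with $g$ equal to $\phi_i$ on the final active set and zero elsewhere. This gives $F(x)\ge\gamma/2$. With $L=2$ and $D=9N$,
$$F(x)-F(x^*)\ge\frac\gamma{12}\,L\sqrt{D/N}\ge\frac{\underline\kappa}{400}\,L\sqrt{D/N}.\qquad\square$$

**Remark 3.2.** The theorem covers the best iterate and the ergodic sequence of [2, Remark 3.7]. It makes no claim about points inside a sweep. The simplex instance has exponential dimension, depends on the stepsizes, and has $y_0\notin C$. Replacing $H$ by $H-\langle y_0,\cdot\rangle$ gives the same primal run from the dual vector $0$, with $x_0=\arg\min H$ and $\max_CH-\min_CH\le D$.

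For fixed-size selection, which includes full sweeps, neither the choice of subgradients nor the nonsmoothness of $H$ is essential.

**Proposition 3.3.** *For fixed-size selection, the error bound of Theorem 3.1 holds, with a smaller absolute constant, for an instance in which $H$ is finite and continuously differentiable on $\mathbb R^n$ and each $f_i$ is differentiable wherever it is queried. In particular, it holds for [2, Algorithm 4.2] without the additional summand, run with this selection and any ordering rule.*

*Proof.* Take the normalized instance above. A sequence $\pi$ of processed indices now determines the sweep number. It therefore determines the current point $\psi_\pi$, the next step length $\eta_\pi$, and the subgradient $g_{\pi,i}$ returned if $i$ comes next.

Add an unconstrained coordinate $w_\pi$ for every possible sequence, add $\frac12\|w\|^2$ to $H$, and start from $w=\alpha e_\emptyset$ with $\alpha>0$. Define
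$$\tilde f_i(x,w):=\max\Big\{f_i(x),\ \max_\pi\Big[f_i(\psi_\pi)+\langle g_{\pi,i},x-\psi_\pi\rangle+\frac\alpha{\eta_\pi}(w_\pi-w_{\pi i})\Big]\Big\},$$
where $\pi$ ranges over the sequences that can be followed by $i$.

At $(\psi_\pi,\alpha e_\pi)$ the term indexed by $\pi$ exceeds $f_i(\psi_\pi)$, and no other term does. Thus $\tilde f_i$ is affine near this point, and the step leads to $(\psi_{\pi i},\alpha e_{\pi i})$. The original run is reproduced. Moreover $\tilde f_i(x,w)\ge f_i(x)=\tilde f_i(x,0)\ge0$, so $(x^*,0)$ is a global minimizer and the error does not decrease. For small $\alpha$ the parameters $L$ and $D$ change arbitrarily little.

Now replace $H^*$ on the enlarged space by $(1-\theta)H^*+\frac\theta2\|\cdot\|^2$ with $0<\theta<1$. Its conjugate is finite, continuously differentiable and $1$-strongly convex. Only finitely many dual points can occur. For small $\theta$ the gradients and dual iterates are therefore unchanged, and the primal iterates move arbitrarily little. By convexity of conjugation, the new value of $d(u,y)$ is at most $(1-\theta)d(u,y)+\frac\theta2\|u-y\|^2$. So for small $\alpha$ and $\theta$ we retain half of the error with parameters $2L$ and $2D$, and we can rescale.

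For such $H$ we have $\nabla H\circ\nabla H^*=\mathrm{Id}$, so the two algorithms of [2] coincide. □

## 4 Shuffled sweeps with cubically decaying stepsizes

In this section each $I_k$ is processed in a uniformly random order, independently of the past. We normalize $L=\sigma=1$ and first study one sweep, dropping its index $k$.

Both selection procedures can be generated in the same way. Draw a uniformly random sequence of distinct indices $i_1,\dots,i_\nu$ and independent Bernoulli variables $\xi_1,\dots,\xi_\nu$ with mean $b/\nu$. Process $i_j$ if $\xi_j=1$. Independent selection corresponds to $\nu=m$, and fixed-size selection to $\nu=b$.

After position $j$, let $z_j$ be the dual point, $\psi_j=\nabla H^*(z_j)$ the primal point, and $P_j$ the set of indices processed in this sweep. Let $\mathcal G_j$ be generated by the earlier sweeps, by $\xi_1,\dots,\xi_j$, and by the list of indices processed so far. Given $\mathcal G_j$, each $i_l$ with $l>j$ is uniform on $[m]\setminus P_j$. Define the numbers
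$$\ell_j:=\mathbb Ef_{i_{j+1}}(\psi_j)\quad(0\le j<\nu),\qquad\bar\ell:=\frac1\nu\sum_j\ell_j,$$
$$\omega:=\frac1\nu\sum_j|\ell_j-\bar\ell|+\frac\eta2,\qquad r:=\sqrt{\tau\omega}.$$

Summing (4) gives, for every $\mathcal G_0$-measurable $u$ at which $H$ and $F$ are finite,
$$\mathbb Ed(u,z_\nu)\le\mathbb Ed(u,z_0)+\tau\big(\mathbb EF(u)-\bar\ell+\eta/2\big). \tag{8}$$
For $l\ge a$ we have $\mathbb Ef_{i_{l+1}}(\psi_a)=\ell_a$. Since $d(\psi_a,z_a)=0$, Lemma 2.4 also gives
$$\tfrac12\mathbb E\|\psi_j-\psi_a\|^2\le\mathbb Ed(\psi_a,z_j)\le\frac\tau\nu\sum_{l=a}^{j-1}\big(\ell_a-\ell_l+\eta/2\big)\qquad(0\le a<j\le\nu). \tag{9}$$

The next lemma bounds the effects of sampling without replacement in terms of the fluctuation $\omega$ of the observed values.

**Lemma 4.1.** *For $0\le j<\nu$ and $u_j:=\mathbb E[\psi_j\mid\mathcal G_0]$,*
$$\mathbb Ed(u_j,z_0)\le12\tau r,\qquad\mathbb EF(\psi_j)\le\ell_j+24pr,\qquad\mathbb EF(u_j)\le\ell_j+\frac{9r}{\sqrt{\nu-j}}.$$

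*Proof.* If $j\ge1$, there are more than $j/2$ integers $a\in[0,j/2]$. One of them satisfies $\frac\tau\nu|\ell_a-\bar\ell|\le2r^2/j$, and then (9) gives $\mathbb E\|\psi_j-\psi_a\|^2\le6r^2$. Iterating, we obtain a deterministic chain $j=j_0>j_1>\cdots$ ending at $0$, with $j_q\le2^{-q}j$. Its increments $Z_q:=\psi_{j_q}-\psi_{j_{q+1}}$ satisfy $\mathbb E\|Z_q\|^2\le6r^2$. For $j=0$ there are no increments.

Since $|P_a|$ is binomial and $b\ge1$, we have $\mathbb E|P_a|^2\le2b^2a/\nu$. By the Cauchy–Schwarz inequality,
$$\sum_q\mathbb E\big(|P_{j_q}|\,\|Z_q\|\big)\le\sqrt{12}\,br\sum_{q\ge0}2^{-q/2}\le12br. \tag{10}$$

For the first claim, $z_{j_q}\in\partial H(\psi_{j_q})$ implies $H(\psi_{j_q})-H(\psi_{j_{q+1}})\le\langle z_{j_q},Z_q\rangle$. Thus, by (3),
$$d(\psi_j,z_0)\le\sum_q\langle z_{j_q}-z_0,Z_q\rangle\le\eta\sum_q|P_{j_q}|\,\|Z_q\|.$$
The claim follows from (10) and the convexity of $d(\cdot,z_0)$.

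For the second claim, write $J=i_{j+1}$ and $\varphi=F-f_J$. Then $\mathbb E\varphi(\psi_0)=0$. For $a\le j$, the conditional mean of $\varphi$ given $\mathcal G_a$ is $|P_a|/m$ times the difference between the averages of the components in $P_a$ and outside $P_a$. It is therefore $(2|P_a|/m)$-Lipschitz on $X$. Conditioning on $\mathcal G_{j_q}$ yields
$$\mathbb E\big(\varphi(\psi_{j_q})-\varphi(\psi_{j_{q+1}})\big)\le\frac2m\,\mathbb E\big(|P_{j_q}|\,\|Z_q\|\big).$$
Sum over $q$ and use (10).

For the third claim, first work conditionally on $\mathcal G_0$. Fix $q$, and put $a=j_q$, $c_i=\mathbb E[Z_q\mid J=i]-\mathbb EZ_q$ and $V=\frac1m\sum_i\|c_i\|^2$. Then $\sum_ic_i=0$. Given $i_1,\dots,i_a$ and the Bernoulli variables, $Z_q$ is determined and $J$ is uniform on the remaining indices. Hence
$$V=\mathbb E\langle c_J,Z_q\rangle=-\frac1{m-a}\,\mathbb E\Big\langle\sum_{l\le a}c_{i_l},Z_q\Big\rangle .$$
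For $l\ne l'$ we have $\mathbb E\langle c_{i_l},c_{i_{l'}}\rangle=-V/(m-1)$, so $\mathbb E\|\sum_{l\le a}c_{i_l}\|^2=\frac{a(m-a)}{m-1}V$. The Cauchy–Schwarz inequality gives
$$V\le\frac a{(m-1)(m-a)}\,\mathbb E\|Z_q\|^2\le\frac{2^{-q}}{\nu-j}\,\mathbb E\|Z_q\|^2 .$$
Removing the conditioning and summing over $q$, we find
$$\mathbb E\big\|\mathbb E[\psi_j\mid\mathcal G_0,J]-u_j\big\|\le\frac{\sqrt6\,r}{\sqrt{\nu-j}}\sum_{q\ge0}2^{-q/2}\le\frac{9r}{\sqrt{\nu-j}}.$$
By Jensen's inequality, $\ell_j\ge\mathbb Ef_J(\mathbb E[\psi_j\mid\mathcal G_0,J])$. The claim follows because $f_J$ is $1$-Lipschitz on $X$ and $\mathbb Ef_J(u_j)=\mathbb EF(u_j)$. □

A large fluctuation also forces some $\ell_j$ to lie well below the mean. This gain is linear in $\omega$, so it absorbs the losses of order $\sqrt\omega$ in Lemma 4.1.

**Lemma 4.2.** *For every $T\ge\tau/8$ there is a $\mathcal G_\nu$-measurable $u\in X$ such that*
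$$\mathbb EF(u)+\frac{\mathbb Ed(u,z_\nu)}T-\bar\ell\ \lesssim\ \eta+\tau\min\{p,\tau/T\}^2. \tag{11}$$
*Furthermore,*
$$\mathbb EF(\psi_\nu)-\bar\ell\ \lesssim\ \eta\log m+\tau p^2. \tag{12}$$

*Proof.* The positive and negative deviations from $\bar\ell$ have equal sums, so
$$\frac1\nu\sum_j(\bar\ell-\ell_j)_+=\frac\omega2-\frac\eta4. \tag{13}$$
We give one candidate for each term of the minimum in (11).

Let $a$ minimize $\ell_a$. By (13) and $24pr\le\omega/2+288\tau p^2$,
$$\ell_a+24pr\le\bar\ell+\eta/4+288\tau p^2. \tag{14}$$
By (9), $\mathbb Ed(\psi_a,z_\nu)\le\tau\eta/2$. Lemma 4.1 now shows that for $u=\psi_a$ the left side of (11) is $\lesssim\eta+\tau p^2$.

For the second candidate, put $\varepsilon_j=9r/\sqrt{\nu-j}$. The mean of these numbers satisfies $\bar\varepsilon\le18r/\sqrt\nu\le18\sqrt{\eta\omega}$. Let $\mu=\max_j(\bar\ell-\ell_j-\varepsilon_j)$. Averaging shows that $\mu\ge-\bar\varepsilon$, and therefore $(\bar\ell-\ell_j)_+\le\mu+\bar\varepsilon+\varepsilon_j$ for all $j$. By (13),
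$$\mu\ge\frac\omega2-\frac\eta4-36\sqrt{\eta\omega}\ge\frac\omega4-1297\eta .$$
Take $u=u_j$ for an index attaining $\mu$. Lemma 4.1 and (8) give
$$\mathbb EF(u)\le\bar\ell-\frac\omega4+1297\eta,\qquad\mathbb Ed(u,z_\nu)\le12\tau r+1298\tau\eta .$$
Since $12\tau r/T\le\omega/4+144\tau(\tau/T)^2$, the left side of (11) is $\lesssim\eta+\tau(\tau/T)^2$. This proves (11).

For (12), let $w_j$ be the mean of $\ell_j,\dots,\ell_{\nu-1}$. By (9), $w_j\le\ell_j+\eta/2$. Hence, for $j<\nu-1$,
$$w_{j+1}-w_j=\frac{w_j-\ell_j}{\nu-j-1}\le\frac\eta{2(\nu-j-1)}.$$
Summing from $j=a$ gives $\ell_{\nu-1}-\ell_a\lesssim\eta\log m$. Moreover,
$$\mathbb EF(\psi_\nu)\le\mathbb EF(\psi_{\nu-1})+\eta\le\ell_{\nu-1}+24pr+\eta .$$
Now (12) follows from (14). □

**Theorem 4.3.** *In the setting of Problem 2.1, let $p\in[1/m,1]$ and assume*
$$\max\{N^3,mp^3\}\ge\log m. \tag{15}$$
*Run Algorithm 2.2 with either selection procedure, independent uniformly random orders, any subgradient rule, and*
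$$t_k=\frac1{mL\kappa}\sqrt{\frac{\sigma D}N}\,\Big(1-\frac kN\Big)^3 .$$
*Then*
$$\mathbb Ef(x_N)-f(x^*)\ \lesssim\ \kappa\,mL\sqrt{\frac D{\sigma N}} .$$

*Proof.* Let $L=\sigma=1$ and write $\bar\ell_k$ for the value of $\bar\ell$ in sweep $k$. Put
$$T_k:=\sum_{l=k}^{N-1}\tau_l,\qquad W_k:=\frac1{T_k}\sum_{l=k}^{N-1}\tau_l\bar\ell_l .$$
With $j=N-k$ we have $\tau_k=\tau_0j^3/N^3$ and $T_k=\tau_0j^2(j+1)^2/(4N^3)$. Thus $\tau_k/T_k\le4/j$, and for $j\ge2$ also $\tau_k/T_{k+1}\le16/j\le8$.

For $k\le N-2$, take $u$ from Lemma 4.2 for sweep $k$ with $T=T_{k+1}$. Summing (8) over the later sweeps, whose stepsizes are smaller, gives
$$W_{k+1}\le\mathbb EF(u)+\frac{\mathbb Ed(u,y_{k+1})}{T_{k+1}}+\frac{\eta_k}2 .$$
Therefore, by (11),
$$W_{k+1}-W_k=\frac{\tau_k}{T_k}\big(W_{k+1}-\bar\ell_k\big)\lesssim\frac{\tau_0j^2}{N^3}\Big(\frac1b+\min\Big\{p,\frac1j\Big\}^2\Big)\le\frac{\tau_0\kappa^2}N .$$
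The last inequality holds because $j\min\{p,1/j\}$ is nondecreasing in $j$. Hence $\bar\ell_{N-1}-W_0\lesssim\tau_0\kappa^2$.

Summing (8) over all sweeps with $u=x^*$ gives
$$W_0-F(x^*)\le\frac{4D}{N\tau_0}+\frac{\tau_0}{2b}.$$
Finally, (12) for the last sweep and (15) give
$$\mathbb EF(x_N)-\bar\ell_{N-1}\lesssim\frac{\tau_0}{N^3}\Big(\frac{\log m}b+p^2\Big)\lesssim\tau_0\kappa^2 .$$
Altogether $\mathbb EF(x_N)-F(x^*)\lesssim D/(N\tau_0)+\tau_0\kappa^2$, and $\tau_0=\kappa^{-1}\sqrt{D/N}$. □

## 5 The choice of the sweeping probability

Consider the supremum of
$$\frac{\mathbb E\big(\min_{0\le k\le N}f(x_k)\big)-f(x^*)}{mL\sqrt{D/\sigma}}$$
over instances of Problem 2.1 in all dimensions and over subgradient rules. Let $\mathcal E(m,p,N)$ be its infimum over stepsizes and ordering rules. Under (15), Theorems 3.1 and 4.3 give, for both selection procedures,
$$\underline\kappa/\sqrt N\ \lesssim\ \mathcal E(m,p,N)\ \lesssim\ \kappa/\sqrt N. \tag{16}$$
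The two sides differ by a factor of at most $\Lambda$. They have the same order if $p\le m^{-1/3}$, if $mp\le N^2$, or if $p\ge\Lambda/N$.

**Corollary 5.1.** *For all $m\ge2$ and $N\ge1$,*
$$\mathcal E(m,1,N)\asymp N^{-3/2}+(mN)^{-1/2}.$$

*Proof.* For $p=1$ condition (15) holds, and $\underline\kappa=\kappa$ because $\Lambda\le N$. □

Thus full sweeps reach the rate $(mN)^{-1/2}$ of sampling with replacement, uniformly over mirror maps, exactly when $N\gtrsim\sqrt m$.

**Corollary 5.2.** *Let $N^3\ge\log m$ and use independent selection. Then*
$$\mathcal E(m,m^{-1/3},N)\asymp m^{-1/3}N^{-1/2}\lesssim\frac N{m^{1/3}}\,\mathcal E(m,1,N).$$
*Moreover, the better of the two choices $p=m^{-1/3}$ and $p=1$ minimizes $\mathcal E(m,p,N)$ over $p\in[1/m,1]$ up to a factor $\mathcal O(\Lambda^{1/3})$.*

*Proof.* The first claim follows from (16) and Corollary 5.1. If $p/\Lambda\le1/N$, then
$$\underline\kappa\ge\big((mp)^{-1/2}\big)^{2/3}(p/\Lambda)^{1/3}=(m\Lambda)^{-1/3}.$$
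Otherwise $\underline\kappa\ge m^{-1/2}+1/N$. Comparing with the rates of the two stated choices proves the second claim. □

For $(\log m)^{1/3}\le N\ll m^{1/3}$, using about $m^{2/3}$ components per sweep is therefore both cheaper and, in the worst case, more accurate than using all of them in the best possible order.

## 6 Conclusion

For equal selection probabilities, and under (15), we have determined up to a factor $\mathcal O(\log m)$ the best worst-case rate that reordering and predetermined stepsizes can give the sweeping algorithm of [2]. The same bounds hold for independent selection and for subsets of fixed size. For full sweeps the rate is exactly $N^{-3/2}+(mN)^{-1/2}$, and cubic decay of the stepsizes attains it at the last iterate.

The logarithmic gap remains open for $\max\{m^{-1/3},N^2/m\}<p<\Lambda/N$. We have not treated unequal probabilities, adaptive stepsizes or the additional proximal term of [2, Section 4]. It would also be interesting to know whether the term $N^{-3/2}$ occurs in polynomial dimension.

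## References

[1] A. Ben-Tal, T. Margalit and A. Nemirovski. The ordered subsets mirror descent optimization method with applications to tomography. *SIAM Journal on Optimization*, 12(1):79–108, 2001.

[2] R. I. Boţ and A. Böhm. An incremental mirror descent subgradient algorithm with random sweeping and proximal step. *Optimization*, 68(1):33–50, 2019.

[3] H. Eichner, T. Koren, H. B. McMahan, N. Srebro and K. Talwar. Semi-cyclic stochastic gradient descent. *International Conference on Machine Learning*, 2019. arXiv:1904.10120.

[4] K. Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

[5] T. Koren, R. Livni, Y. Mansour and U. Sherman. Benign underfitting of stochastic gradient descent. *Advances in Neural Information Processing Systems*, 2022. arXiv:2202.13361.

[6] Z. Liu and Z. Zhou. Improved last-iterate convergence of shuffling gradient methods for nonsmooth convex optimization. *International Conference on Machine Learning*, 2025. arXiv:2505.23056.

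[7] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM Journal on Optimization*, 12(1):109–138, 2001.

[8] A. S. Nemirovskii and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

[10] J. Qiu, L. Mei and J. Zhang. Shuffling the stochastic mirror descent via dual Lipschitz continuity and kernel conditioning. arXiv:2603.16042, 2026.

[11] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *International Conference on Machine Learning*, 2013.

[12] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
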